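\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}

\DeclareMathOperator{\offline}{Offline}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Counting Proof for Online Machine Minimization with Unit Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit online machine minimization for unit jobs with integer release times and deadlines. Devanur, Makarychev, Panigrahi and Yaroslavtsev (2014) showed that the best deterministic competitive ratio is $e$, a result also implicit in work of Bansal, Kimbrel and Pruhs (2007). Both analyses go through schedules in continuous time. We give a short, self-contained proof in which the upper bound is a single finite double count: a job released when the offline optimum is $k$ charges $1/i$ to machine $i$ for each $k\le i\le ek$. The count also removes the rounding loss of the earlier analysis, as it needs only $\lfloor e\cdot\mathrm{OPT}\rfloor$ machines instead of $\lceil e\cdot\mathrm{OPT}\rceil$. For the lower bound we use the known instance and shorten its analysis.
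\end{abstract}

\section{Introduction}
\label{sec:introduction}

The \emph{machine minimization} problem asks how few identical machines suffice to complete a given set of jobs on time. We study it for unit jobs in slotted time. There are finitely many jobs, and job $j$ has an integer release time $r_j\ge 0$ and an integer deadline $d_j>r_j$. Slot $t$ is the period $[t,t+1)$ for $t=0,1,\dots$, and a machine can run one job per slot. Job $j$ must be run in one slot of its \emph{window} $\{r_j,\dots,d_j-1\}$. We write $\mathrm{OPT}$ for the least number of machines on which this is possible.

An online algorithm learns of job $j$ at time $r_j$, and must still meet every deadline. It is \emph{$c$-competitive} if it uses at most $c\cdot \mathrm{OPT}$ machines on every instance. Kao \emph{et al.}~\cite{KCRW} placed the best ratio between $2.09$ and $5.2$. Devanur \emph{et al.}~\cite{DMPY} determined it to be $e$, and noted that this can also be deduced from the speed scaling results of Bansal, Kimbrel and Pruhs~\cite{BKP}. Our purpose is to give a simpler proof of their theorem.\footnote{Theorem~1.1 of~\cite{DMPY} speaks of uniform job lengths. It is proved there in the slotted model above, with the common length as the unit of time. Equal-length jobs whose windows are not aligned with the slots form a different problem (see~\cite[Table~1]{CMS}), about which we make no claim.}

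\begin{theorem}
\label{thm:main}
For unit jobs with integer release times and deadlines, there is a deterministic online algorithm that uses at most $\lfloor e\cdot\mathrm{OPT}\rfloor$ machines, and hence is $e$-competitive. Conversely, if $c<e$ and $b$ are constants, then no deterministic online algorithm uses at most $c\cdot\mathrm{OPT}+b$ machines on all such instances, even when the jobs have a common deadline.
\end{theorem}

Up to rounding, the algorithm is that of~\cite{DMPY}: run \emph{earliest deadline first} (EDF) on $e$ times as many machines as the jobs seen so far require. The difficulty is to show that no deadline is missed. Devanur \emph{et al.}\ construct, for every deadline $d$, an auxiliary fractional schedule that processes job $j$ at rate $1/(d-x)$ for $x\in[r_j,\,d-(d-r_j)/e]$. They bound its load at each instant by looking back over a suitably stretched interval, and prove by induction that EDF keeps up with it. The feasibility proof in~\cite{BKP} uses the same rates, in a double integral, for a processor whose speed is a real number.

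We spread each job over \emph{machines} instead of over time. Machine $i$ is charged $1/i$ for each job that arrives while this machine is open and the optimum is still at most $i$. Those jobs fit on $i$ machines, so one machine can afford a $1/i$ share of them. A job that arrives when the optimum is $k$ is fully paid for, because $\frac1k+\dots+\frac1{\lfloor ek\rfloor}>1$. Together with the standard interval criterion for EDF, which we also prove, this is the entire upper bound. The charges depend neither on the deadline under examination nor on the time remaining. There is no auxiliary schedule, no look-back interval and no passage between continuous and discrete time.

Counting whole machines also yields the ratio $e$ with no additive term. The algorithm of~\cite{DMPY} opens $\lceil e\cdot\mathrm{OPT}\rceil$ machines, which is three when $\mathrm{OPT}=1$.

For the lower bound, we take from~\cite{DMPY} both the instance and the use of the inequality $\ln x\le x/e$. Only the bookkeeping changes. Reusing the interval criterion spares us the analysis of a greedy offline schedule, and the stopping rule for the adversary is not needed.

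\medskip
\noindent
{\bf Related Work.}
The interval criterion (Lemma~\ref{lem:edf}) is a well-known form of Hall's condition; versions appear in Kao \emph{et al.}~\cite[Lemma~1]{KCRW} and in Sun, Yang and Zhang~\cite[Lemmas~3 and~4]{SYZ}. Kao \emph{et al.}\ already applied it to EDF with capacity proportional to the largest job density seen so far, which gave their bound of $5.2$.

Our weights were suggested by randomized doubling, the folklore $e$-competitive strategy for online bidding (see Chrobak \emph{et al.}~\cite{CKNY}). That strategy guesses an unknown quantity by the values $e^{\ell+u}$, where $\ell$ ranges over the integers and $u$ is uniform in $[0,1)$. The guesses have density $dz/z$, of which our weight $1/i$ is the discrete analogue. Chen, Megow and Schewior~\cite{CMS} use doubling to guess the optimal number of machines at the cost of a factor $4$, and remark that randomization lowers this factor to $e$ in expectation. Here the averaging takes place only in the analysis, and the algorithm remains deterministic. Harmonic weights also underlie the $e$-competitive algorithm of Bar-Noy, Freund and Naor~\cite{BFN} for fractional load balancing on a linear hierarchy of servers.

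\section{Deterministic Upper Bound for Unit Jobs}
\label{sec:upper}

This section proves the first claim of Theorem~\ref{thm:main}. Let $\offline(t)$ be the least number of machines needed for the jobs with $r_j\le t$. This integer is known at time $t$, is nondecreasing in $t$, and never exceeds $\mathrm{OPT}$. Given $m(t)$ machines in slot $t$, EDF runs the $m(t)$ waiting jobs of smallest deadline, or all waiting jobs if there are fewer. Ties are broken by any fixed rule.

\medskip
\noindent
\textbf{Algorithm:} In slot $t$, let machines $1,\dots,m(t)$ be open, where $m(t)=\lfloor e\offline(t)\rfloor$, and run EDF on them.

\medskip
At most $\lfloor e\cdot\mathrm{OPT}\rfloor$ machines are ever opened, so only the deadlines need checking. For a finite interval $I$ of slots, let $J_I$ be the set of jobs whose windows lie inside $I$.

\begin{lemma}
\label{lem:edf}
Let $m(0),m(1),\dots$ be any nonnegative integers such that $|J_I|\le\sum_{t\in I}m(t)$ for every interval $I$. Then EDF with $m(t)$ machines in slot $t$ meets all deadlines.
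\end{lemma}

\begin{proof}
Suppose not. Let $d$ be the first deadline missed, and call a job \emph{urgent} if its deadline is at most $d$. Let $I=\{s,\dots,d-1\}$ be the longest interval ending in slot $d-1$ in which every slot leaves some urgent job waiting. In each slot $t\in I$, EDF therefore runs $m(t)$ jobs, all of them urgent. By maximality, every urgent job released before $s$ was run before $s$. So $J_I$ contains all the jobs run during $I$, and also a job that missed $d$. This gives $|J_I|>\sum_{t\in I}m(t)$, a contradiction.
\end{proof}

We now check that the algorithm satisfies the hypothesis of the lemma. Fix an interval $I$. For each integer $i\ge1$, let $T_i$ be the set of slots of $I$ in which machine $i$ is open, and let
\[
S_i=\{\,j\in J_I:\ \offline(r_j)\le i\le e\offline(r_j)\,\}.
\]
Every job in $S_i$ charges $1/i$ to machine $i$.

\medskip
\noindent
\emph{Machine $i$ is charged at most $|T_i|$.}
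Assume $S_i$ is nonempty. Its last-released job $j$ has $\offline(r_j)\le i$, so all of $S_i$ can be scheduled on $i$ machines. Machine $i$ is open when any job of $S_i$ is released, and it never closes, so all windows of jobs in $S_i$ lie inside $T_i$. Hence $|S_i|\le i\,|T_i|$.

\medskip
\noindent
\emph{Each job $j\in J_I$ charges at least $1$ in total.}
Put $k=\offline(r_j)\ge 1$. Since $\frac1i\ge\ln\frac{i+1}{i}$, the total is
\[
\sum_{i=k}^{\lfloor ek\rfloor}\frac1i\ \ge\ \ln\frac{\lfloor ek\rfloor+1}{k}\ >\ 1 .
\]

\noindent
Adding up the charges in both ways gives
\[
|J_I|\ \le\ \sum_{i\ge1}\frac{|S_i|}{i}\ \le\ \sum_{i\ge 1}|T_i|\ =\ \sum_{t\in I}m(t).
\]
By Lemma~\ref{lem:edf}, the algorithm meets every deadline. \qed

\section{Matching Lower Bound}
\label{sec:lower}

It remains to prove the second claim of Theorem~\ref{thm:main}.

\medskip
\noindent
\textbf{Adversary:} Fix $n\ge1$ and put $N=n!$. For $i=n,n-1,\dots,1$, release $N/i$ jobs at time $n-i$, all with deadline $n$. The total number of jobs is $NH_n$, where $H_n=1+\frac12+\dots+\frac1n$.

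\begin{lemma}
\label{lem:offline}
For $1\le i\le n$ we have $\offline(n-i)\le\left\lceil \frac{N}{ei}+\frac{N}{i^2}\right\rceil$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:edf} to the jobs released by time $n-i$, with the stated number of machines in every slot. Their windows have the form $I=\{n-h,\dots,n-1\}$ with $i\le h\le n$. These are nested, so any other interval can be shrunk to the largest window it contains, if there is one, without losing a job. It therefore suffices to check such intervals $I$. Using $h\ge i$ and $\ln x\le x/e$, we get
\[
|J_I|\ =\ \sum_{\ell=i}^{h}\frac N\ell\ \le\ N\ln\frac hi+\frac Ni\ \le\ h\left(\frac{N}{ei}+\frac{N}{i^2}\right).\qedhere
\]
\end{proof}

Now suppose an online algorithm uses at most $c\cdot\mathrm{OPT}+b$ machines on every instance with a common deadline, where without loss of generality $b,c\ge0$. In slot $t$ it runs at most $c\offline(t)+b$ jobs, because the jobs released so far could be the whole input. It runs all $NH_n$ jobs in slots $0,\dots,n-1$. By Lemma~\ref{lem:offline}, together with $\sum_i 1/i^2<2$ and $n\le N$,
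\[
NH_n\ \le\ \sum_{i=1}^n\left(c\Big(\frac{N}{ei}+\frac N{i^2}+1\Big)+b\right)\ \le\ N\left(\frac ce\,H_n+3c+b\right).
\]
This holds for every $n$, and $H_n$ is unbounded, so $c\ge e$. Theorem~\ref{thm:main} follows. \qed

\end{document}
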